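# A simple proof of the linear convergence of He's projection and contraction method

Claude

*Autonomous unpublished manuscript*

**Abstract**

He's projection and contraction method converges for every solvable linear variational inequality with a positive semidefinite matrix, and its convergence is globally linear when the feasible set is the nonnegative orthant. We give a short, self-contained proof. The linear rate follows from an inequality between a convex function and a piecewise affine function on a cube, which has to be checked at only finitely many points. The argument extends to all polyhedral feasible sets.

*Keywords:* Linear variational inequality; Linear complementarity problem; Linear convergence; Error bound

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be closed and convex, let $q\in\mathbb R^n$, and let $M$ be a real $n\times n$ matrix, possibly nonsymmetric, with $x^{\mathrm T}Mx\geqslant0$ for all $x$. These data define the linear variational inequality

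$$\text{(LVI)}\quad u\in\Omega,\qquad (v-u)^{\mathrm T}(Mu+q)\geqslant0\quad\text{for all }v\in\Omega. \tag{1}$$

On the nonnegative orthant it becomes the linear complementarity problem

$$\text{(LCP)}\quad u\geqslant0,\qquad Mu+q\geqslant0,\qquad u^{\mathrm T}(Mu+q)=0. \tag{2}$$

We always suppose that the solution set $\Omega^*$ is nonempty. The main result of He [3] is that his projection and contraction method converges to a solution $u^*$ from every starting point, and that for (LCP) the convergence is globally linear.

Most of the work lies in the linear rate. He's proof confines the iterates to a ball from which a union of balls has been removed, splits this set into a part near $u^*$ and a remainder, and treats the first part by rescaling and a case analysis and the second by compactness. The route that is now standard uses the local error bound of Robinson [8] and Luo and Tseng [6]. Solodov and Tseng [9] applied that bound to methods of this type on polyhedra; see also Xiu [12]. The bound in turn rests on the stability theorems for linear inequalities of Hoffman [5] or Walkup and Wets [11]. Recent treatments of piecewise affine iterations [7, 10] also go through Hoffman's theorem.

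Our purpose is to replace these arguments by one observation. The iterates stay in a cube, which splits into finitely many polytopes on which the $\ell_1$-norm of the residual is affine. The distance to $\Omega^*$ is convex, so it suffices to compare it with the residual at the vertices. This treats all iterates at once. It needs no analysis near $u^*$, no stability theorem and no duality.

The resulting error bound is known, and what we offer is the shorter proof. Comparison at vertices is itself an old device. It is a familiar way to see that a linear function has sharp minima on a polytope, and it is used to compare piecewise linear functions in the theory of MV-algebras [2, Chapter 3]. We have not seen it applied to He's theorem.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$-norm and $P_\Omega$ for the Euclidean projection onto $\Omega$.

## 2. The method

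Recall that $P_\Omega$ is nonexpansive, and that $p=P_\Omega(y)$ if and only if

$$p\in\Omega,\qquad (p-v)^{\mathrm T}(y-p)\geqslant0\quad\text{for all }v\in\Omega. \tag{3}$$

Define the residual and the search direction by

$$e(u):=u-P_\Omega[u-(Mu+q)],\qquad d(u):=(I+M^{\mathrm T})e(u). \tag{4}$$

The residual is continuous, and comparing (1) with (3) shows that it vanishes exactly on $\Omega^*$.

**PC Algorithm** (He [3]). Starting from any $u^0\in\mathbb R^n$, set

$$u^{k+1}=u^k-\rho_k\,d(u^k),\qquad \rho_k=\frac{\|e(u^k)\|^2}{\|d(u^k)\|^2},\qquad k=0,1,\ldots. \tag{5}$$

If $e(u^k)=0$ we put $\rho_k=1$, so that the sequence remains at the solution it has reached. Since $x^{\mathrm T}(I+M^{\mathrm T})x\geqslant\|x\|^2$, we have $\|(I+M^{\mathrm T})x\|\geqslant\|x\|$ for all $x$. Hence the step is well defined and

$$0<c:=\|I+M^{\mathrm T}\|^{-2}\leqslant\rho_k\leqslant1. \tag{6}$$

## 3. Convergence

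Theorems 1–3 hold for every closed convex $\Omega$. They are essentially those of [3], and we prove them for completeness. The arrangement of the first proof is standard (cf. [4]), as is estimate (9) (cf. [1]). The simplification is in the proof of Theorem 4.

**Theorem 1.** *A point $\bar u\in\mathbb R^n$ belongs to $\Omega^*$ if and only if*

$$(u-\bar u)^{\mathrm T}d(u)\geqslant\|e(u)\|^2\quad\text{for all }u\in\mathbb R^n. \tag{7}$$

*In particular, $\Omega^*$ is convex.*

**Proof.** Let $\bar u\in\Omega^*$ and write $x=u-\bar u$, $e=e(u)$. The projection of $y=u-(Mu+q)$ is $p=u-e$, and $p-\bar u=x-e$. Inequality (3) with $v=\bar u$, and inequality (1) at $\bar u$ with $v=p$, read

$$(x-e)^{\mathrm T}(e-Mu-q)\geqslant0,\qquad (x-e)^{\mathrm T}(M\bar u+q)\geqslant0.$$

Their sum is $(x-e)^{\mathrm T}(e-Mx)\geqslant0$. Therefore

$$x^{\mathrm T}d(u)=x^{\mathrm T}e+e^{\mathrm T}Mx\geqslant\|e\|^2+x^{\mathrm T}Mx\geqslant\|e\|^2.$$

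Conversely, (7) with $u=\bar u$ gives $e(\bar u)=0$. Finally, (7) is a system of linear inequalities in $\bar u$, so its solution set is convex. □

**Theorem 2.** *For every $\bar u\in\Omega^*$ and every $k$, the iterates (5) satisfy*

$$\|u^{k+1}-\bar u\|^2\leqslant\|u^k-\bar u\|^2-c\,\|e(u^k)\|^2. \tag{8}$$

**Proof.** By (5), (7) and (6),

$$\begin{aligned}
\|u^k-\bar u\|^2-\|u^{k+1}-\bar u\|^2&=2\rho_k(u^k-\bar u)^{\mathrm T}d(u^k)-\rho_k^2\|d(u^k)\|^2\\
&\geqslant\rho_k\|e(u^k)\|^2\geqslant c\,\|e(u^k)\|^2.\qquad\square
\end{aligned}$$

**Theorem 3.** *The iterates (5) converge to a point $u^*\in\Omega^*$, and*

$$\|u^k-u^*\|\leqslant2\operatorname{dist}(u^k,\Omega^*)\quad\text{for all }k. \tag{9}$$

**Proof.** By (8) the sequence is bounded and $\sum_k\|e(u^k)\|^2<\infty$. It therefore has a cluster point $u^*$, and $e(u^*)=0$. By (8) again, $\|u^k-u^*\|$ is nonincreasing, so it tends to zero. For any $\bar u\in\Omega^*$, the numbers $\|u^k-\bar u\|$ decrease to $\|u^*-\bar u\|$. Thus

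$$\|u^k-u^*\|\leqslant\|u^k-\bar u\|+\|u^*-\bar u\|\leqslant2\|u^k-\bar u\|.\qquad\square$$

By a *polytope* we mean a bounded set defined by finitely many weak linear inequalities. We shall use the textbook fact that a polytope is the convex hull of its finitely many vertices. To recall the reason, a vertex is a point of the polytope that is uniquely determined by the constraints tight at it, taken as equations, so there are finitely many. Through any other point there is a line on which its tight constraints remain tight. This line meets the polytope in a segment whose endpoints have fewer slack constraints, and the fact follows by induction on the number of slack constraints.

**Theorem 4.** *Let $\Omega=\{u\mid u\geqslant0\}$. For every $u^0\in\mathbb R^n$ there is a $\theta\in(0,1)$ such that the iterates (5) and their limit $u^*\in\Omega^*$ satisfy*

$$\|u^{k+1}-u^*\|\leqslant\theta\,\|u^k-u^*\|\quad\text{for all }k\geqslant0. \tag{10}$$

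*One $\theta$ serves for all $u^0$ in a given bounded set.*

**Proof.** By (8), all iterates from all starting points in the given bounded set lie in one closed cube $Q$. With $w=Mu+q$ we have

$$e_i(u)=u_i-\max\{u_i-w_i,0\}=\min\{u_i,w_i\}.$$

Prescribing a sign, $\geqslant0$ or $\leqslant0$, for each of the affine functions $u_i$, $w_i$, $u_i-w_i$ therefore divides $Q$ into finitely many polytopes, on each of which $\|e(u)\|_1$ is affine. Choose $C\geqslant1$ so large that

$$\operatorname{dist}(u,\Omega^*)\leqslant C\,\|e(u)\|_1 \tag{11}$$

at all their vertices. This is possible because the vertices are finite in number and the left side vanishes whenever $e(u)=0$.

The left side of (11) is convex, since $\Omega^*$ is convex, and the right side is affine on each polytope. So (11) passes from the vertices of each polytope to their convex hull, and holds throughout $Q$. Now (9) gives $\|u^k-u^*\|\leqslant2C\sqrt n\,\|e(u^k)\|$, and (8) yields

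$$\|u^{k+1}-u^*\|^2\leqslant\Bigl(1-\frac{c}{4nC^2}\Bigr)\|u^k-u^*\|^2.\qquad\square$$

## 4. Extensions and conclusions

The orthant was used only to divide $Q$ into polytopes on which $r(u):=\|e(u)\|_1$ is affine. Such a division exists for every polyhedron $\Omega$, so Theorem 4 holds in that generality.

To see this, let $p=P_\Omega(y)$, and let $L$ be the affine subspace on which the constraints of $\Omega$ that are tight at $p$ hold with equality. All points of $L$ near $p$ lie in $\Omega$, so (3) gives $p=P_L(y)$. There are finitely many such $L$, and each $P_L$ is affine. Allowing for the signs of the $e_i$, we obtain distinct affine functions $f_1,\ldots,f_N$ with $r(u)\in\{f_1(u),\ldots,f_N(u)\}$ for every $u$. Removing the sets $\{f_i=f_j\}$, $i\ne j$, from $\mathbb R^n$ leaves finitely many open convex cells, whose closures are polyhedra covering $\mathbb R^n$. Each cell is connected and is partitioned by the relatively closed sets $\{r=f_j\}$. Hence $r$ equals a single $f_j$ on the cell, and by continuity on its closure. Intersecting these closures with $Q$ gives the required division.

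For a fixed $\gamma\in(0,2)$, He [3] also proposed the three schemes

$$\begin{aligned}
u^{k+1}&=u^k-\gamma\rho_kd(u^k),\\
u^{k+1}&=P_\Omega[u^k-\gamma\rho_kd(u^k)],\\
u^{k+1}&=u^k-\gamma(I+M)^{-1}e(u^k).
\end{aligned}$$

For the first, the computation in Theorem 2 gives (8) with $\gamma(2-\gamma)c$ in place of $c$. The same holds for the second, because $P_\Omega$ is nonexpansive and fixes $\bar u$. For the third, expanding the square and using (7) gives

$$\|(I+M)(u^{k+1}-\bar u)\|^2\leqslant\|(I+M)(u^k-\bar u)\|^2-\gamma(2-\gamma)\|e(u^k)\|^2.$$

The proofs of Theorems 3 and 4 use the iteration only through (8), and they remain valid when distances between points are measured in another norm. For polyhedral $\Omega$, all three schemes therefore satisfy (10), the third in the norm $x\mapsto\|(I+M)x\|$.

Finally, the factor $\theta$ in Theorem 4 cannot in general be independent of the starting point. For (LCP) with $n=1$, $M=0$ and $q=1$, the only solution is $0$, and (5) gives $u^1=u^0-1$ whenever $u^0\geqslant1$. The ratio $u^1/u^0$ tends to $1$ as $u^0\to\infty$.
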